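# On the Iterative Bayesian Update as an Earth Mover's Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the local privacy model, the distribution of the users' data is usually estimated in one of two ways. One is the iterative Bayesian update (IBU). The other inverts the mechanism matrix and repairs the resulting vector $w$ by normalization (INV-N) or Euclidean projection (INV-P). Under metric privacy, IBU is far more accurate in earth mover's distance (EMD), and this has been attributed to the variance of $w$. But IBU is also a function of $w$, so it is a third repair of the same vector. We ask by how much each repair can enlarge the error of $w$.

For the geometric mechanism with parameter $\lambda$ on $\{0,\dots,k\}$, we prove that on every data set the EMD error of IBU is at most $3+\varepsilon$ times that of $w$, where $\varepsilon=\lambda k$. Thus IBU is an approximate EMD projection onto the simplex, with a factor that does not grow as the grid is refined. INV-N and INV-P can multiply the error by order $k$, even in expectation. We also prove that IBU is minimax optimal up to a universal constant, simultaneously for all alphabet sizes, all data sizes and all $\lambda\le1$. Finally, we show that the projection property fails in the plane.

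## 1 Introduction

In the local privacy model, each user passes their datum through a random mechanism $M$ before reporting it. The collector sees the empirical distribution $q$ of the reports and wants to recover the distribution $\theta$ of the original data. The vector $w=qM^{-1}$ is an unbiased estimate, but it usually has negative entries. INV-N and INV-P turn it into a distribution [4]. IBU [2] instead computes a maximum likelihood estimate (MLE) [3].

ElSalamouny and Palamidessi [1] compared these estimators in EMD. They found the three to be similar under $k$-ary randomized response ($k$-RR), and IBU to be much better under metric privacy mechanisms. To explain this, they proved that the mean squared error of $w$ is small in the first case and large in the second.

That explanation leaves something out. Since $q=wM$, the output of IBU is determined by $w$, and it equals $w$ whenever $w$ is a distribution. All three estimators are therefore post-processings of the same vector, and no property of that vector alone can separate them. This suggests the following question.

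> What kind of post-processing of $w$ is IBU, and how much error can it add?

On the line there is a simple answer. INV-N and INV-P return a distribution nearest to $w$ in total variation, which ignores how far the mass travels. IBU returns a distribution nearest to $w$ in EMD, up to a factor independent of the grid, although no transport cost appears in its definition.

### 1.1 Contributions

Let the alphabet be $\{0,\dots,k\}$, let there be $n$ users, and let $\varepsilon=\lambda k$. Refining the grid on a fixed range increases $k$ and leaves $\varepsilon$ unchanged.

- Under the linear geometric mechanism, we prove that $\mathrm{EMD}(\mathrm{IBU},\theta)\le(3+\varepsilon)\,\mathrm{EMD}(w,\theta)$ for every data set and every $\theta$. The linear dependence on $\varepsilon$ is necessary.
- We show that the corresponding factor for INV-N and INV-P is of order $k$, and that this loss also occurs in expectation. For fixed $\varepsilon$ and $n$ of order $k^5$, they can still be wrong by a constant fraction of the whole range, while IBU is within a constant number of grid steps.
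- We determine the worst-case expected error of IBU up to a universal constant, for all $k\ge2$, $n\ge1$ and $\lambda\le1$, and show that no estimator does better. Consequently, under the Laplace mechanism on an interval, the MLE is uniformly consistent exactly when the noise scale is $o(n^{1/3})$. This closes the gap between $n^{3/16}$ and $n^{1/2}$ left in [12].
- For the taxicab mechanism of [1], we show that IBU can multiply the error of $w$ by order $k$ at fixed $\varepsilon$.

### 1.2 Structure of the paper

Section 2 reviews earlier work, Section 3 fixes the notation, and Section 4 shows how the results depend on each other. Section 5 compares the three post-processings on arbitrary data, and Section 6 on random data. Section 7 treats the plane, and Section 8 concludes. The appendices contain the proofs.

## 2 Related work

Pastore and Gastpar [6] observed that when $\theta$ has full support, $w$ leaves the simplex with exponentially small probability. All post-processings are then equivalent as $n\to\infty$. Wang et al. [7] described the bias that normalization and projection introduce in individual frequencies; Theorem 2 measures the cost of that bias in EMD. For $k$-RR, the MLE has a closed form [4], [8], which Pinzón et al. [8] used to compare it with INV-N and INV-P. We know of no earlier bound on the error of IBU in terms of the error of $w$ under metric privacy.

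The continuous analogue of our setting is Laplace deconvolution. For a fixed noise level, the minimax exponent $1/5$ in EMD is due to Dedecker, Fischer and Michel [9], who used kernel estimators. For the MLE, Scricciolo [10] obtained the rate $n^{-1/8}$ up to logarithms. Xiong, Ju and Rao [12] improved this to $n^{-3/16}\sqrt{\log n}$, using an inversion inequality from [11]. They also proved that the MLE is consistent if the noise scale is $o(n^{3/16}/\sqrt{\log n})$, and that no estimator is uniformly consistent at scale $\sqrt n$. Corollary 2 gives the exact order at every noise scale.

Our proofs borrow several ideas. Lemma 1 is an analogue of the conditions at the knots of a convex density estimate, due to Groeneboom, Jongbloed and Wellner [13]. Dümbgen, Rufibach and Wellner [14] turned such conditions into deterministic error bounds of Marshall type. Their bounds concern the distribution function of the observations in the supremum norm, whereas Theorem 1 concerns the hidden distribution, which is two derivatives further away. The idea that EMD might be the right norm came from Crouzeix and Thomée [15], who studied the $W^1_p$ stability of the $L_2$ projection onto splines; in one dimension, the case $p=1$ needs no mesh condition. The smoothing step in Proposition 4 is a discrete form of the inversion arguments in [11], [12].

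## 3 Preliminaries

### 3.1 The mechanisms

Let $\mathcal X=\{0,\dots,k\}$ with $k\ge2$ and unit spacing. For spacing $s$, replace $\lambda$ by $\lambda s$ and multiply all distances by $s$. Put
$$\alpha=e^{-\lambda},\quad a=\frac{1-\alpha}{1+\alpha},\quad \gamma_j=a\alpha^{|j|},\quad \kappa=\frac{\alpha}{(1-\alpha)^2},\quad\varepsilon=\lambda k .$$
The truncated linear geometric mechanism $M$ [5] adds noise with law $\gamma$, which has variance $2\kappa$, and clips the result to $\mathcal X$. It satisfies $\varepsilon$-local differential privacy. The matrix $M^{-1}$ is tridiagonal, its entries are bounded in absolute value by $1+2\kappa$, and its interior diagonal entries equal $1+2\kappa$ [1]. The truncated taxicab mechanism on $\mathcal X^2$ is $M\otimes M$. Unless stated otherwise, the mechanism is $M$.

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. For $\lambda\le1$ we have $\lambda^{-2}/2\le\kappa\le\lambda^{-2}$ and $0.46\lambda\le a\le\lambda/2$. We write $\delta_x$ for the unit mass at $x$, $v^\pm$ for the positive and negative parts of $v$, $v(J)=\sum_{z\in J}v_z$, and $\bar v_j=\sum_{z\le j}v_z$.

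### 3.2 The estimators and their amplification

Let $w=qM^{-1}$. INV-N returns $w^+/\|w^+\|_1$. INV-P returns $(w-\tau)^+$, where $\tau\ge0$ makes the entries sum to one. As in [1], IBU means the limit of the iteration, which is an MLE $\hat\theta$ [3]. Our upper bounds hold for every MLE.

We use the standard optimality condition [16]. A distribution $\hat\theta$ with support $S$ is an MLE if and only if
$$\sum_z M_{xz}\frac{q_z}{(\hat\theta M)_z}\le1\quad\text{for all }x,\text{ with equality on }S. \tag{1}$$

For two real vectors with the same sum, $\mathrm{EMD}(\phi,\phi')$ is the maximum of $\sum_xF(x)(\phi_x-\phi'_x)$ over 1-Lipschitz functions $F$. On $\mathcal X$ it equals $\sum_{j=0}^{k-1}|\bar\phi_j-\bar\phi'_j|$. We call the indices $0\le j<k$ *cuts*.

**Definition 1 (amplification).** The amplification of an estimator $\Pi$ is
$$\mathrm{Amp}(\Pi)=\sup\frac{\mathrm{EMD}(\Pi(q),\theta)}{\mathrm{EMD}(w,\theta)},$$
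where the supremum is over all distributions $q$ and all distributions $\theta\ne w$.

Our lower bounds on $\mathrm{Amp}$ use strictly positive $q$. There the MLE is unique and all three estimators are continuous, so these bounds are approached by finite data sets.

### 3.3 Unfolding the truncation

Extend vectors on $\mathcal X$ by zero to $\mathbb Z$. The convolution $\phi*\gamma$ agrees with $\phi M$ on $\{1,\dots,k-1\}$, and it spreads the two end masses of $\phi M$ geometrically over $z\le0$ and $z\ge k$. We write
$$p=\theta*\gamma,\qquad \hat p=\hat\theta*\gamma,\qquad \tilde q=w*\gamma .$$
Consecutive values of a nonnegative mixture of shifts of $\gamma$ have ratio in $[\alpha,1/\alpha]$.

On bounded sequences, convolution with $\gamma$ is inverted by
$$(\mathcal Dv)_j=v_j-\kappa(v_{j+1}-2v_j+v_{j-1}).$$
The solutions of $\mathcal Dv=0$ are the linear combinations of $\alpha^{j}$ and $\alpha^{-j}$. At a local maximum of $v$ we have $\mathcal Dv\ge v$. This gives the *maximum principle*: if $v\le0$ at two points and $\mathcal Dv\le0$ strictly between them, then $v\le0$ between them.

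The *cumulative residual* of $\hat\theta$ is $R_j=\sum_{z\le j}(\tilde q_z-\hat p_z)$. It satisfies
$$\mathcal DR=\overline{w-\hat\theta},\qquad R_{-1}=\alpha R_0,\qquad R_k=\alpha R_{k-1}. \tag{2}$$

## 4 Roadmap of the main theoretical results

Lemma 1 restates (1) in terms of $R$, and shows that $R$ crosses zero upwards at each interior support point of the MLE. Between two support points, the cumulative error of the MLE is monotone. These two facts give Theorem 1. The converse direction of Lemma 1 produces the examples in Proposition 1 and Theorem 4.

Proposition 2 and Theorem 2 concern INV-N and INV-P. Proposition 3 bounds the error of $w$. Proposition 4 shows that IBU can do much better than $w$, and together with Theorem 1 it gives the minimax result, Theorem 3.

## 5 Amplification of the error

### 5.1 The Iterative Bayesian Update

We start by describing the MLE through its cumulative residual.

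**Lemma 1.** *A distribution $\hat\theta$ with support $S$ is an MLE if and only if*
$$H_x=\sum_{j=0}^{x-1}\frac{R_j}{\hat p_j\hat p_{j+1}}$$
*attains its minimum over $\mathcal X$ at every point of $S$. In particular, every MLE satisfies*
$$R_{x-1}\le0\quad(x\in S,\ x>0),\qquad R_x\ge0\quad(x\in S,\ x<k). \tag{3}$$

The sign conditions (3) are all that our main result needs.

**Theorem 1 (amplification of IBU).** *Let $\lambda>0$. For every $q$, every MLE $\hat\theta$ and every distribution $\theta$ on $\mathcal X$,*
$$\mathrm{EMD}(\hat\theta,\theta)\le(3+\varepsilon)\,\mathrm{EMD}(w,\theta).$$

The theorem assumes nothing about how the reports were produced. For example, $\theta$ may be the empirical distribution of the users' true values, and the reports may be dependent or partly corrupted. Taking $\theta$ to be a distribution nearest to $w$ and using the triangle inequality gives the projection property.

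**Corollary 1.** *Every MLE satisfies $\mathrm{EMD}(\hat\theta,w)\le(4+\varepsilon)\min_\phi\mathrm{EMD}(\phi,w)$, where $\phi$ ranges over the distributions on $\mathcal X$.*

The factor in Theorem 1 has the right order.

**Proposition 1.** *For $\lambda\le1$, we have $\mathrm{Amp}(\mathrm{IBU})\ge\max\{1,0.3\,\varepsilon\}$.*

### 5.2 Matrix inversion estimators

Normalization and projection are also nearest-point maps, but for a different distance.

**Proposition 2.**

1. *For any invertible mechanism, INV-N and INV-P return a distribution nearest to $w$ in total variation. Under $k$-RR, so does IBU.*
2. *Under the linear geometric mechanism, the amplifications of INV-N and INV-P lie between $k/2$ and $2k$.*

Item 1 is elementary, and its last claim also follows from the formula in [4], [8]. It fits the experiments of [1]. Under $k$-RR, the three estimators solve the same nearest-point problem. Under the geometric mechanism, IBU follows the metric of the line, while INV-N and INV-P pay for a negative entry with mass taken from the whole alphabet.

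## 6 Estimation error on random data

In this section $\lambda\le1$, and the $n$ original data are i.i.d. with law $\theta$. All the errors are governed by one quantity:
$$V=\frac{k\rho}{\lambda^4n}=\frac{k^5\rho}{\varepsilon^4n},\qquad\text{where }\rho=\min\{1,\varepsilon\}.$$

### 6.1 The cost of normalization and projection

We first bound the error before any post-processing.

**Proposition 3.** *For every $\theta$, we have $\mathbf E\,\mathrm{EMD}(w,\theta)\le C(k/\sqrt n+\sqrt V)$.*

The term $\sqrt V$ dominates whenever $\varepsilon\le k^{3/4}$. In that range, the next theorem shows that a loss of order $k$ occurs on ordinary random data.

**Theorem 2 (error of INV-N and INV-P).** *There is a universal $c_0>0$, and for each $k$ a distribution $\theta$, such that whenever $V\le c_0$, both INV-N and INV-P have expected EMD error at least $c\,k\sqrt V$.*

When $V$ is close to $c_0$, that is, when $n\asymp k^5\rho/\varepsilon^4$, their error is still of the order of the diameter of the alphabet.

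### 6.2 Minimax optimality of IBU

When $V$ is large, $w$ is dominated by noise at the scale of single grid steps. IBU removes this noise without being given a bandwidth.

To state this, let $\nu=\tilde q-p$ and $N=\max_j|\bar\nu_j|$. For an integer $h\ge1$, split $\{1,\dots,k-1\}$ into $\lceil(k-1)/h\rceil$ intervals of at most $h$ points, called *windows*. Put
$$\Omega_h=\sum_{\text{windows }W}\ \max_{\text{intervals }J\subseteq W}|\nu(J)| .$$

**Proposition 4.** *For every $q$, every MLE $\hat\theta$, every $\theta$ and every integer $h\ge1$:*

1. $\mathrm{EMD}(\hat\theta,w)\le C\lambda^{-2}\sqrt{\mathrm{KL}(q\,\|\,\theta M)}$.
2. $\mathrm{EMD}(\hat\theta,\theta)\le C\left(kN+h+\dfrac{\Omega_h+\rho N}{\lambda^2h}\right)$.

Choosing the best $h$ gives a bound that no estimator can improve.

**Theorem 3 (minimax optimality).** *For all $k\ge2$, $n\ge1$ and $\lambda\le1$,*
$$\sup_\theta\mathbf E\,\mathrm{EMD}(\hat\theta,\theta)\ \asymp\ \inf_\Pi\sup_\theta\mathbf E\,\mathrm{EMD}(\Pi,\theta)\ \asymp\ \min\Big\{k,\ \frac k{\sqrt n}+\min\{V^{1/2},V^{1/5}\}\Big\},$$
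*where $\Pi$ ranges over all estimators based on the $n$ reports.*

Since $V^{1/5}/k$ depends only on $\varepsilon$ and $n$, the number of users that IBU needs for a given relative accuracy stays bounded as the grid is refined. We can therefore pass to the continuum.

**Corollary 2 (Laplace mechanism).** *Let data in $[0,1]$ be reported with Laplace noise of scale $1/\varepsilon$. For all $\varepsilon>0$ and $n\ge1$, the worst-case expected EMD error of the MLE over all distributions on $[0,1]$, and the minimax error, are both*
$$\asymp\ \min\Big\{1,\ n^{-1/2}+\big(\rho/(\varepsilon^4n)\big)^{1/5}\Big\}.$$
*In particular, the MLE is uniformly consistent if $n\varepsilon^3\to\infty$, and otherwise no estimator is.*

## 7 The taxicab mechanism

The taxicab mechanism is a product of two geometric mechanisms, so one might expect Theorem 1 to extend to it. It does not. In the following, the ground distance may be Euclidean or taxicab.

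**Theorem 4 (amplification in the plane).** *Let $k\ge4$ be even and $\lambda\le1$. Under the truncated taxicab mechanism on $\mathcal X^2$,*
$$\mathrm{Amp}(\mathrm{IBU})\ge c\,\max\Big\{\varepsilon,\ \frac{k}{1+\varepsilon}\Big\}.$$
*In particular, the amplification is at least of order $\sqrt k$ for every $\lambda\le1$.*

The reason is that on the line, IBU is stable in EMD but not in total variation. In the plane, a perturbation that exchanges mass between adjacent rows is repaired by vertical moves, and its EMD is then proportional to its total variation along the rows.

## 8 Conclusion and future work

We studied IBU, INV-N and INV-P as three post-processings of one unbiased vector. Under the linear geometric mechanism with $\lambda\le1$, their amplifications are of order $1+\varepsilon$, $k$ and $k$. The gap persists on random data, where IBU is minimax optimal uniformly in the grid and the privacy level.

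Three questions remain. Our results concern the limit of the iteration, and the effect of stopping it early is not covered. Theorem 2 treats $V\le c_0$, and does not describe INV-N and INV-P on smaller samples. Theorem 4 concerns worst-case data, and leaves open whether IBU is uniformly minimax optimal in the plane.

## Appendix A: Proofs of Section 5

Put $r=\tilde q/\hat p-1$ and $u=-\gamma*r$. The sequence $r$ is constant on $z\le0$ and on $z\ge k$, and the left side of (1) equals $1-u_x$. So (1) says that $u\ge0$ on $\mathcal X$ and $u=0$ on $S$.

**Proof of Lemma 1.** For any sequence $v$, the increment from $j-1$ to $j$ of $\kappa(\hat p_jv_{j+1}-\hat p_{j+1}v_j)$ is
$$v_j(\mathcal D\hat p)_j-\hat p_j(\mathcal Dv)_j=v_j\hat\theta_j-\hat p_j(\mathcal Dv)_j. \tag{4}$$
If $\hat\theta$ is an MLE and $v=u$, this equals $\hat p_jr_j=R_j-R_{j-1}$. Both sequences vanish at $-\infty$, so
$$R_j=\kappa(\hat p_ju_{j+1}-\hat p_{j+1}u_j). \tag{5}$$
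Hence $H_x=\kappa(u_x/\hat p_x-u_0/\hat p_0)$, which is minimal on $S$. Comparing $H_x$ with $H_{x\pm1}$ gives (3).

Conversely, suppose that $H$ is minimal on $S$. Extend $H$ to $\mathbb Z$ by the same formula for its increments, and put $v=\hat p\,(H-\min_{\mathcal X}H)/\kappa$. In the tails, $\hat p_j=O(\alpha^{|j|})$ and $H_j=O(\alpha^{-|j|})$, so $v$ is bounded. It satisfies (5) in place of $u$, and $v\hat\theta=0$. Then (4) gives $\mathcal Dv=-r$. So $v=u$, and (1) holds. ∎

The proof of Theorem 1 uses the following test functions.

**Lemma 2.** *Let $\ell\ge2$ and $f_0\le\dots\le f_{\ell-1}$. There is a nondecreasing sequence $\psi$ with $\mathcal D\psi=0$ such that*
$$\psi_{-1}\le-1,\qquad \psi_0\le0\le\psi_{\ell-1},\qquad\psi_\ell\ge1,$$
$$\max_{0\le j<\ell}|\psi_j|\le3+\lambda\ell,\qquad \sum_{j=0}^{\ell-1}\psi_jf_j\ge\sum_{j=0}^{\ell-1}|f_j| .$$

*Proof.* Let $x$ be the number of negative $f_j$, and let $y=\ell-x$. Put $\mu=\lambda/2$ and $\sigma(t)=t/\sinh(\mu t)$, which decreases on $t\ge0$ from $\sigma(0)=1/\mu$. Define
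$$\Psi(t)=\frac{\sinh(\mu t)}{\sinh(\mu\ell)}\Big[\sigma(y)\sinh(\mu(t+x))-\sigma(x)\sinh(\mu(y-t))\Big].$$
This is a linear combination of $1$ and $e^{\pm\lambda t}$, with $\Psi(-x)=x$, $\Psi(0)=0$ and $\Psi(y)=y$.

The derivative $\Psi'$ takes the value $-1$ in $[-x,0]$ and the value $1$ in $[0,y]$. This follows from the mean value theorem, or by direct evaluation at $0$ when $x=0$ or $y=0$. A combination of $e^{\pm\lambda t}$ that passes from negative to positive values is increasing. So $\Psi$ is convex, $\Psi'(-x)\le-1$ and $\Psi'(y)\ge1$. Using $t\coth t\le1+t$, we also have
$$\Psi'(y)=\mu y\coth(\mu y)+\mu y\coth(\mu\ell)+\mu\sigma(x)\frac{\sinh(\mu y)}{\sinh(\mu\ell)}\le3+\lambda y .$$
By symmetry, $\Psi'(-x)\ge-3-\lambda x$.

Set $\psi_j=\Psi(j+1-x)-\Psi(j-x)$. Convexity gives monotonicity and the stated bounds on $\psi_{-1}$, $\psi_\ell$ and $|\psi_j|$. If $x\ge1$, then $\psi_0\le-1$. If $x=0$, then $\psi_0=\Psi(1)\le0$, because $\sigma(\ell)\le\sigma(0)$ and $\ell\ge2$. Symmetrically, $\psi_{\ell-1}\ge0$.

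Finally, $\psi$ has average $-1$ on the first $x$ indices and average $1$ on the last $y$. Both $\psi$ and $f$ are nondecreasing, so Chebyshev's sum inequality on each part gives the last claim. ∎

**Proof of Theorem 1.** Let $f=\overline{\theta-\hat\theta}$ and $d=\overline{w-\theta}$, so that $\mathcal DR=f+d$ by (2). Consecutive points $b<b'$ of $S\cup\{0,k\}$ divide the cuts into *blocks* $B=\{b,\dots,b'-1\}$. On a block the cumulative sum of $\hat\theta$ is constant, so $f$ is nondecreasing. Call a block *short* if $b'=b+1$ and both $b,b'$ are in $S$, and *regular* otherwise.

*Regular blocks.* We choose $\psi$ with $\mathcal D\psi=0$, $|\psi|\le3+\varepsilon$ on $B$, and $\sum_B\psi f\ge\sum_B|f|$, as follows.

- If $b,b'\in S$, take a translate of the sequence in Lemma 2.
- If $b=0\notin S$, then $b'\in S$ and $f\ge0$ on $B$. Take $\psi_j$ proportional to $\alpha^{-j}$, with average $1$ on $B$. Its maximum on $B$ is $b'(1-\alpha)/(1-\alpha^{b'})\le1+\lambda b'$, and $\psi_{b'}\ge\psi_{b'-1}\ge1$. Chebyshev's sum inequality gives $\sum_B\psi f\ge\sum_Bf$.
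- If $b'=k\notin S$, take the mirror image of the previous choice, with the opposite sign.

Summation by parts gives
$$\sum_B\psi\,\mathcal DR=\kappa(\psi_{b-1}R_b-\psi_bR_{b-1})+\kappa(\psi_{b'}R_{b'-1}-\psi_{b'-1}R_{b'}).$$
Consider the first term. If $b\in S$ and $b>0$, it is at most $-\kappa|R_b|$, by (3) and Lemma 2. If $b=0$, it equals $\kappa R_0(\psi_{-1}-\alpha\psi_0)$ by (2). This is zero when $0\notin S$. It is nonpositive when $0\in S$, since then $R_0\ge0$ and $\psi_{-1}\le\psi_0\le0$. The second term is symmetric. Therefore
$$\sum_B|f|+\kappa|R_b|\,\mathbf 1_{b>0}+\kappa|R_{b'-1}|\,\mathbf 1_{b'<k}\le(3+\varepsilon)\sum_B|d| . \tag{6}$$

*Short blocks.* If $B=\{b\}$ is short, then (3) forces $R_b=0$. Hence
$$|f_b|\le|d_b|+\kappa|R_{b-1}|+\kappa|R_{b+1}| . \tag{7}$$
If $R_{b-1}\ne0$, then $b>0$ by (2), and the block ending at the cut $b-1$ is regular. So $\kappa|R_{b-1}|$ appears on the left of (6) for that block. The same holds for $\kappa|R_{b+1}|$ and the next block. Each such term of (6) is needed by at most one short block. Adding (6) and (7) over all blocks proves the theorem. ∎

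**Proof of Proposition 1.** If $w$ is a distribution then $\hat\theta=w$, so the amplification is at least $1$. For the other bound, take
$$\theta=\delta_0,\qquad\hat\theta=(1-t)\delta_0+t\delta_k,\qquad w=\delta_0+\eta(\delta_k-\delta_{k-1}).$$
Then $R_j=t\sum_{i=0}^{k-1}\gamma_{j-i}-\eta\gamma_{k-1-j}$. Let $\pi$ be the probability vector on the cuts proportional to $1/(\hat p_j\hat p_{j+1})$. Choose $\eta>0$ so that $\sum_j\pi_jR_j=0$, that is, $H_k=H_0$.

The ratio $R_j/\gamma_{k-1-j}$ is nonincreasing on the cuts, because $|j-i|+j$ is nondecreasing in $j$. So $H$ first rises and then falls, and it is minimal at $0$ and $k$.

The choice of $\eta$ gives $t/\eta\ge\sum_j\pi_j\gamma_{k-1-j}$. As $t\to0$, the right side tends to
$$a\,\frac{\sum_{i=0}^{k-1}\alpha^{3i}}{\sum_{i=0}^{k-1}\alpha^{2i}}\ge a\,\frac{1-\alpha^2}{1-\alpha^3}\ge\frac{2a}3>0.3\lambda .$$
In particular $\eta\to0$, so $q=wM$ is a positive distribution for small $t$. By Lemma 1, $\hat\theta$ is its MLE. The ratio of the two errors is $tk/\eta>0.3\,\varepsilon$. ∎

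**Proof of Proposition 2.** *Item 1.* Every distribution $\phi$ satisfies
$$\|\phi-w\|_1=2\sum_x(\phi_x-w_x)^+\ge2\|w^-\|_1,$$
with equality if $\phi\le w^+$. The outputs of INV-N and INV-P satisfy this condition.

Under $k$-RR, the left side of (1) is one increasing affine function of $q_x/(\hat\theta M)_x$ for all $x$. So this ratio is maximal on $S$, where it must be at least $1$. Inverting $k$-RR applies one increasing affine map to each coordinate, so $w_x\ge\hat\theta_x$ on $S$. Thus $\hat\theta\le w^+$.

*Item 2.* Let $\Pi$ be the output of either estimator. By item 1 and the triangle inequality,
$$\mathrm{EMD}(\Pi,\theta)\le\tfrac k2\|\Pi-\theta\|_1\le k\|w-\theta\|_1\le2k\,\mathrm{EMD}(w,\theta).$$
For the lower bound, take $\theta=(\delta_0+\delta_k)/2$ and $w=\theta+\eta(\delta_0-\delta_1)$. The error of $w$ is $\eta$, that of INV-P is $k\eta/2$, and that of INV-N is $k\eta/(2+2\eta)$. Let $\eta\to0$. ∎

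## Appendix B: Proofs of Section 6

We use three facts about the sampling error. First, $\mathbf E\nu_z^2\le p_z/n$ for every $z\in\mathbb Z$. Second, $p(\mathcal X)\le\min\{1,(k+1)a\}\le\rho$. Third, symmetrization followed by Doob's $L^2$ inequality for the Rademacher partial sums gives, for each window $W$,
$$\mathbf EN\le\frac4{\sqrt n},\qquad\mathbf E\max_{J\subseteq W}|\nu(J)|\le8\sqrt{p(W)/n}. \tag{8}$$

**Proof of Proposition 3.** We have $(\overline{w-\theta})_j=(\mathcal D\bar\nu)_j=\bar\nu_j-\kappa(\nu_{j+1}-\nu_j)$. So
$$\mathrm{EMD}(w,\theta)\le kN+2\kappa\sum_{z\in\mathcal X}|\nu_z| .$$
By Cauchy–Schwarz, the last sum has mean at most $\sqrt{(k+1)\rho/n}$. ∎

**Proof of Theorem 2.** Let $m=\lfloor k/2\rfloor$, and let $B$ be the set of odd integers in $[m,k-1]$, so that $|B|\asymp k$. Let $\theta$ be uniform on $\mathcal X\setminus B$. Then $p_z\le\min\{a,2/k\}\le2\rho/k$ for all $z$. Each $x\in\mathcal X$ has at least $c\min\{k,1/\lambda\}$ even points of $\mathcal X$ within distance $1/\lambda$, so $p_x\ge c\rho/k$.

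Put $\sigma=\sqrt V/k$ and assume $V\le1$. Since $w-\theta=\mathcal D\nu$, we have $\operatorname{Var}w_x\le C\sigma^2$ for all $x$.

For $x\in B$, $w_x$ is an average of $n$ independent centered variables. They are bounded by $1+2\kappa$ and take that value with probability $p_x$. Hence $\mathbf Ew_x^2\asymp\sigma^2$, and
$$\mathbf Ew_x^4\le C(\sigma^4+\kappa^2\sigma^2/n^2)\le C\sigma^4 .$$
The last step uses $\rho n\ge k\rho^2/\lambda^4\ge k$. Hölder's inequality now gives $\mathbf Ew_x^-=\frac12\mathbf E|w_x|\ge c\sigma$.

Let $T=\sum_{x\in B}w_x^-$ and $\tau_0=\min\{T,1\}/(4(k+1))$. Since $\min\{T,1\}\ge T-T^2/4$,
$$\mathbf E\tau_0\ge c\sigma-Ck\sigma^2 .$$
We claim that the output $\Pi$ of either estimator satisfies, for $x\notin B$,
$$\Pi_x\le w_x-\tau_0+2(k+1)(w_x-\theta_x)^2. \tag{9}$$
Note that $\theta_x\ge1/(k+1)\ge4\tau_0$. There are two cases.

- Suppose $w_x\ge\theta_x/2$. INV-N returns at most $w_x/(1+T)\le w_x-\tau_0$. For INV-P, the inequality $1\ge\|w^+\|_1-(k+1)\tau$ gives $\tau\ge T/(k+1)\ge\tau_0$. So it also returns at most $w_x-\tau_0$.
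- Suppose $w_x<\theta_x/2$. Then $\Pi_x\le w_x+w_x^-$, and $w_x^-+\tau_0\le|w_x-\theta_x|\le2(w_x-\theta_x)^2/\theta_x$.

This proves (9). Taking means gives $\mathbf E\Pi_x\le\theta_x-c\sigma+Ck\sigma^2$. Since $k\sigma=\sqrt V$, this is at most $\theta_x-c\sigma/2$ when $V\le c_0$. No point below $m$ is in $B$, so
$$\mathbf E\,\mathrm{EMD}(\Pi,\theta)\ge\sum_{j=0}^{m-1}(\bar\theta_j-\mathbf E\bar\Pi_j)\ge ck^2\sigma=ck\sqrt V. \qquad∎$$

**Proof of Proposition 4, item 1.** Let $K=\mathrm{KL}(\tilde q\,\|\,\hat p)=\mathrm{KL}(q\,\|\,\hat\theta M)$. Since $\hat\theta$ is an MLE, $K\le\mathrm{KL}(q\,\|\,\theta M)$. By (2) and Pinsker's inequality,
$$\mathrm{EMD}(\hat\theta,w)\le\sum_{j=0}^{k-1}|R_j|+2\kappa\sqrt{2K}.$$
On $\mathcal X$ we have $0\le u\le\gamma*r^-$. So (5) gives
$$\sum_{j=0}^{k-1}|R_j|\le\frac{2\kappa}\alpha\sum_{\mathcal X}\hat p\,u\le\frac{2\kappa}\alpha\sum_{\mathbb Z}(\gamma*\hat p)\,r^-\le\frac{2\kappa}\alpha\Big(\sum_{\mathbb Z}\frac{(\gamma*\hat p)^2}{\hat p}\Big)^{1/2}\Big(\sum_{\mathbb Z}\hat p\,(r^-)^2\Big)^{1/2}.$$
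The last sum is at most $2K$, because $(1+r)\log(1+r)-r\ge(r^-)^2/2$. By joint convexity of $(s,t)\mapsto s^2/t$, the preceding sum is at most $\sum_j(\gamma*\gamma)_j^2/\gamma_j$. Direct summation gives $(\gamma*\gamma)_j\le(1+a|j|)\gamma_j$, so this is at most $2+4a^2\kappa\le3$. ∎

For item 2, put $g=\hat p-p$, so that $\mathcal Dg=\hat\theta-\theta$ and $\bar g=\bar\nu-R$. We first bound the mass of each interval on which the fit is too high.

**Lemma 3.** *Let $\zeta\ge0$ satisfy $\mathcal D\zeta=0$, and let $g'=g-\zeta$. Let $z_1,z_2\in\mathcal X$ be points where $g'\le0$, and suppose that $g'>0$ on the nonempty interval $I=(z_1,z_2)$. Then*
$$g'(I)\le\frac{|I|^2\,\hat\theta(I)}{2\kappa}\qquad\text{and}\qquad g'(I)\le6\max_{\text{intervals }J\subseteq I}|\nu(J)| .$$

*Proof.* On $I$ we have $-\kappa(g'_{z+1}-2g'_z+g'_{z-1})\le\hat\theta_z$. Multiply by $(z-z_1)(z_2-z)/2\le|I|^2/2$ and sum by parts, using $g'_{z_1},g'_{z_2}\le0$. This gives the first bound.

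At a maximum of $g'$ on $I$ we have $\mathcal Dg'>0$, so $I$ meets $S$. Let $b\le b'$ be the first and last points of $I\cap S$. With $\ell=z_2-b'$, put $y_i=\sinh(\lambda(\ell-i))/\sinh(\lambda\ell)$ for $0\le i\le\ell$, and $y_i=0$ for $i>\ell$. Define $v=\hat p$ on $[b,b']$ and $v_{b'+i}=\hat p_{b'}y_i$. Define $v$ in the same way to the left of $b$, so that it vanishes from $z_1$ on.

Then $\mathcal Dv$ is supported in $\mathcal X$ and is nonpositive outside $S$. Hence $\sum vr=-\sum u\,\mathcal Dv\ge0$. Writing $\chi=v/\hat p$, we obtain
$$\sum\chi g'\le\sum\chi g\le\sum\chi\nu .$$
Since $y_{i+1}\le\alpha y_i$ and $\hat p_{z+1}\ge\alpha\hat p_z$, the sequence $\chi$ decreases to the right of $b'$. Likewise it increases up to $b$, and it equals $1$ on $[b,b']$. So it is an average of indicators of subintervals of $I$, and $\sum\chi\nu\le\max_J|\nu(J)|$.

It remains to show that $\sum\chi g'\ge g'(I)/6$. On $(b',z_2)$ we have $\mathcal Dg'\le0=\mathcal Dv$. For $z\in[b',z_2)$, apply the maximum principle to $g'-(g'_z/v_z)v$ on $[z,z_2]$. This shows that $g'/v$ is nonincreasing on $[b',z_2)$. Also $\chi_{b'+i}\ge\alpha^iy_i\ge y_i^2$. Chebyshev's sum inequality with weights $y_i$ now gives
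$$\sum_{[b',z_2)}\chi g'\ \ge\ \frac{\sum_iy_i^3}{\sum_iy_i}\sum_{[b',z_2)}g'\ \ge\ \frac13\sum_{[b',z_2)}g' .$$
For the last step, log-concavity gives $y_i^3\ge y_{3i}$, and monotonicity gives $3\sum_iy_{3i}\ge\sum_iy_i$.

The same bound holds on $(z_1,b]$, and trivially on $(b,b')$. These three sets cover $I$, each point at most twice, which gives the claim. ∎

**Proof of Proposition 4, item 2.** We may assume $h\le k/2$, since the EMD is at most $k$. Put $\eta=h^2/\kappa+\Omega_h+\rho N$. It suffices to prove the bound $C(kN+h+\kappa\eta/h)$. Let $b=\min S$ and $b'=\max S$.

*Step 1: the ends.* For $z\le b$ we have $\hat p_z=\hat p_0\alpha^{-z}$ and $p_z\le p_0\alpha^{-z}$. Thus
$$g_z\ge g_0\alpha^{-z}\quad(z\le b),\qquad\text{with equality for }z\le0. \tag{10}$$
If $g_0>0$, then $\hat\theta\ne\delta_k$, so $b<k$. By (10) and (3), $g_0/(1-\alpha)\le\bar g_b=\bar\nu_b-R_b\le N$. Hence $g_0^+\le(1-\alpha)N$, and likewise $g_k^+\le(1-\alpha)N$.

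*Step 2: the fitted output distribution.* Take $\zeta_z=g_0^+\alpha^z+g_k^+\alpha^{k-z}$. Then $g-\zeta\le0$ at $0$ and $k$, and $\zeta(\mathcal X)\le4\rho N$.

Apply Lemma 3 to the maximal intervals of $\mathcal X$ on which $g>\zeta$. Use its first bound for those with at most $h$ points, and its second bound for the others. A window meets at most two of the latter. So $g^+(\mathcal X)\le h^2/(2\kappa)+12\Omega_h+4\rho N\le12\eta$. By Step 1, $g^+$ has mass at most $2N$ outside $\mathcal X$. Since $g$ sums to zero,
$$\|g\|_1\le24\eta+4N. \tag{11}$$

We claim that $\sum_{\mathcal X}|g|\le C\eta$. For $\varepsilon\ge1$, this follows from (11). Suppose $\varepsilon<1$. If $b<b'$, then (3) gives
$$g((b,b'))=\nu((b,b'))-R_{b'-1}+R_b\ge-\Omega_h .$$
At the other points of $\mathcal X$, (10) and its mirror image give $g_z\ge-e\max\{|g_0|,|g_k|\}\ge-e\lambda\|g\|_1$. So $g(\mathcal X)\ge-\Omega_h-C\rho\|g\|_1\ge-C\eta$. The claim follows from $\sum_{\mathcal X}|g|=2g^+(\mathcal X)-g(\mathcal X)$.

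*Step 3: smoothing.* Let $f=\overline{\hat\theta-\theta}$, so that $f_j=\bar g_j-\kappa(g_{j+1}-g_j)$. For $0\le j\le k-h$, compare $f_j$ with the average of $f_j,\dots,f_{j+h-1}$:
$$|f_j|\le\sum_{j<z<j+h}|\hat\theta_z-\theta_z|+\frac1h\sum_{i=j}^{j+h-1}|\bar g_i|+\frac\kappa h\big(|g_j|+|g_{j+h}|\big).$$
For the remaining cuts, average to the left instead. Summing and using Step 2 gives
$$\mathrm{EMD}(\hat\theta,\theta)\le4h+2\sum_{j=0}^{k-1}|\bar g_j|+C\kappa\eta/h .$$

*Step 4: the cumulative term.* If $\varepsilon<1$, then $kh\le\lambda^{-2}\le2\kappa$. By (11), the remaining sum is at most $k\|g\|_1\le C(\kappa\eta/h+kN)$, and we are done.

Let $\varepsilon\ge1$. Since $|\bar g_j|\le N+|R_j|$, it suffices to bound $\sum_{j=0}^{k-1}|R_j|$ by $C(h+\kappa\eta/h)$. Both $\hat p$ and $1-u$ are nonnegative mixtures of shifts of $\gamma$, and $0\le u\le1$ on $\mathcal X$. So (5) gives, for every cut,
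$$|R_j|\le\kappa\big(\hat p_j|u_{j+1}-u_j|+u_j|\hat p_{j+1}-\hat p_j|\big)\le\kappa(\alpha^{-1}-1)\hat p_j\le2\sqrt\kappa\,\hat p_j .$$
This is enough if $h^2\ge\kappa$. Otherwise put $L=\kappa/h\ge h$. By Markov's inequality, the points farther than $L$ from $S$ have $\hat p$-mass at most $\sqrt{2\kappa}/L$. The cuts at such points therefore contribute at most $Ch$.

Now let $j$ be within $L$ of some $x\in S$. Regard the tails $z\le0$ and $z\ge k$ as the single points $0$ and $k$, and as two more windows. On each of them, $\nu$ has total mass at most $N$ in absolute value. We claim that
$$|R_j|\le|(\nu-g)(J)|\quad\text{for some interval }J\subseteq[j-L,j+L].$$
If $x\in\{0,k\}$, this holds by the definition of $R_j$. Otherwise $R_{x-1}\le0\le R_x$, so $|R_j|\le\max\{|R_j-R_{x-1}|,|R_j-R_x|\}$, which gives the claim.

Each point and each window meets $[j-L,j+L]$ for at most $2L+h\le3L$ values of $j$. So these cuts contribute at most $3L(\|g\|_1+\Omega_h+2N)\le C\kappa\eta/h$. ∎

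**Proof of Theorem 3.** *Upper bound.* The error of $\hat\theta$ is always at most $k$.

Suppose $V\le1$. If $\varepsilon\le1$, combine Theorem 1 with Proposition 3. If $\varepsilon>1$, combine item 1 of Proposition 4 with Proposition 3, using $\mathbf E\,\mathrm{KL}(q\|\theta M)\le\mathbf E\,\chi^2(q\|\theta M)=k/n$. Both cases give $C(k/\sqrt n+\sqrt V)$.

Suppose $V>1$, and take $h=\lceil V^{1/5}\rceil$. We may assume $h\le k$, so there are at most $2k/h$ windows. By (8) and Cauchy–Schwarz, $\mathbf E(\Omega_h+\rho N)\le C\sqrt{k\rho/(hn)}$. Item 2 of Proposition 4 bounds the mean error by
$$C\big(k/\sqrt n+h+\sqrt{V/h^3}\big)\le C\big(k/\sqrt n+V^{1/5}\big).$$

*Lower bound.* We use the methods of Le Cam and Assouad [18, Ch. 2]. Two distributions on $\{0,k\}$ with weights $\frac12\pm c/\sqrt n$ give the bound $ck/\sqrt n$, even without noise.

For the other term, we may give the estimator the unclipped reports. Let $h\ge1$ be an integer with $2h\le k$ and $\lambda h\le1$. Put $m=\lfloor k/(2h)\rfloor$, $x_i=(2i-1)h$ and $\Delta_i=\delta_{x_i-h}-2\delta_{x_i}+\delta_{x_i+h}$. For $0<t\le1/4$ and $\omega\in\{0,1\}^m$, let
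$$\theta^\omega=\frac1m\sum_{i=1}^m(\delta_{x_i}+\omega_it\Delta_i).$$
At least $\min\{m,1/(\lambda h)\}$ of the centers lie within $2/\lambda$ of $x_i$, and each has mass at least $1/(2m)$. Hence $(\theta^\omega*\gamma)_{x_i+j}\ge c\,\alpha^{|j|}\rho/k$ for all $j$.

Also, $|(\Delta_i*\gamma)_{x_i+j}|$ is at most $C\lambda h\gamma_j$ for $|j|<h$, and equals $2(\cosh(\lambda h)-1)\gamma_j$ for $|j|\ge h$. So changing one bit of $\omega$ changes the law of a report by a $\chi^2$ divergence of at most
$$C\,\frac{t^2}{m^2}\cdot\frac k\rho\cdot\lambda^2\big(\lambda^2h^3+\lambda^3h^4\big)\le\frac{Ct^2h^5}{nV}.$$
Take $t=c\min\{1,\sqrt{V/h^5}\}$ with $c$ small. Then the laws of the $n$ reports under neighboring $\omega$ are within $1/2$ in total variation. The bit $\omega_i$ changes the cumulative sums by $t/m$ on $2h$ cuts, and these sets of cuts are disjoint. Assouad's lemma gives a minimax error of at least $cht$.

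For $V\le1$, the choice $h=1$ gives $c\sqrt V$. For $V>1$, let $h_0=\min\{V^{1/5},1/\lambda,k\}$ and $h=\max\{1,\lfloor h_0/2\rfloor\}$, which gives $ch_0$. This suffices unless $1/\lambda<\min\{V^{1/5},k\}$. In that case $\rho=1$ and $n<\varepsilon$. Then $V^{1/5}\le k/n$, and the bound $ck/\sqrt n$ suffices. ∎

**Proof of Corollary 2.** We use the relation between the geometric and Laplace mechanisms; compare [17]. Identify $\mathcal X$ with the grid $\{0,1/k,\dots,1\}$ and take $\lambda=\varepsilon/k$. As $k\to\infty$, the rate in Theorem 3 divided by $k$ tends to the stated expression.

*Lower bound.* For each real $z$, the function $x\mapsto e^{-\varepsilon|x-z|}$ on the grid is a nonnegative combination of the one or two columns of $M$ nearest to $z$. So on the grid, the Laplace mechanism equals $M$ followed by a nonnegative kernel. This kernel has total mass one because $M$ is invertible and stochastic. The lower bound of Theorem 3 therefore applies for every large $k$.

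*Upper bound.* Write the Laplace noise as $U-U'$, with $U,U'$ independent exponentials of rate $\varepsilon$. Then $\lfloor kU\rfloor-\lfloor kU'\rfloor$ has law $\gamma$. Round each datum to the grid and add this geometric noise. As $k\to\infty$, the clipped reports converge to the clipped Laplace reports $z^i$. Clipping changes the log-likelihood only by a constant.

The functions $\phi\mapsto\sum_i\log\int e^{-\varepsilon|x-z^i|}\,d\phi(x)$ are jointly continuous in $\phi$ and the $z^i$, and every distribution on $[0,1]$ is a weak limit of grid distributions. So every weak limit point of the grid MLEs is an MLE for the Laplace reports. That MLE is unique [12, Theorem 3.2 and Corollary 3.5]. Hence the grid MLEs converge to it in EMD, and bounded convergence transfers the upper bound. ∎

## Appendix C: Proofs of Section 7

**Proof of Theorem 4.** Take the example of Proposition 1 and tensor its three vectors with the uniform distribution on $\mathcal X$. This preserves condition (1) and both distances, so the amplification is at least $0.3\,\varepsilon$. It remains to prove the bound $c\min\{k,1/\lambda\}$, which is at least $ck/(1+\varepsilon)$.

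*The first coordinate.* Let $k=2m$, and let $\phi$ be uniform on $S_1=\{0,1,k-1,k\}$. Put
$$A=\sum_{i=1}^{m-1}\frac{\sinh(\lambda(m-\frac12-i))}{\sinh(\lambda(m-\frac12))},\qquad y=-A(\delta_0+\delta_k)+(A+1)(\delta_1+\delta_{k-1})-2\delta_m .$$
The $i$-th term of $A$ is at least $\alpha^i\big(1-i/(m-\frac12)\big)$. Hence $A+\frac12\ge c\min\{k,1/\lambda\}$.

The sequence $R=\gamma*\bar y$ is antisymmetric under $j\mapsto k-1-j$, and the choice of $A$ makes $R_0=0$. We have $\mathcal DR=\bar y=1$ on $\{1,\dots,m-1\}$, and $R_m=-R_{m-1}$. A negative minimum of $R$ on $\{0,\dots,m-1\}$ would be a local minimum, where $\mathcal DR\le R<0$. So $R\ge0$ on this set.

By the symmetry of $\phi$, the corresponding $H$ is nonnegative and vanishes on $S_1$. Lemma 1 shows that $\phi$ is the MLE for $w=\phi+ty$ when $t>0$ is small. By (1), the column vector $r_1$ with entries $(yM)_z/(\phi M)_z$ satisfies $Mr_1\le0$, with equality on $S_1$.

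*The second coordinate.* Let $\phi'$ give mass $\xi\in(0,1)$ to $0$ and be uniform elsewhere. Let $r_2$ be the column $M^{-1}\delta_0$, and define $y'$ by $(y'M)_z=(\phi'M)_z\,(r_2)_z$. Since $M^{-1}$ is tridiagonal, $y'$ is supported on $\{0,1,2\}$. Its entries sum to $\phi'Mr_2=\xi$. As $\xi\to0$, it tends to a nonzero vector $y^0$ with sum zero.

*The example.* Put
$$\hat\theta=\phi\otimes\phi',\qquad w=\hat\theta+t\,y\otimes y',\qquad\theta=\hat\theta+t\,(y+2\delta_m)\otimes y^0 .$$
Fix $\xi$ and take $t>0$ small. Then $q=w(M\otimes M)$ is a positive distribution. The vector $\theta$ is a distribution too, because its perturbation has sum zero and lies in the support $S_1\times\mathcal X$ of $\hat\theta$.

The left side of (1) for $M\otimes M$ equals $1+t\,(Mr_1)\otimes\delta_0$. This is at most $1$, with equality on $S_1\times\mathcal X$. So $\hat\theta$ is the MLE.

Distinct grid points are at distance at least $1$, so
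$$\mathrm{EMD}(\hat\theta,\theta)\ge\tfrac12\|\hat\theta-\theta\|_1=t(2A+1)\|y^0\|_1 .$$
On the other hand,
$$w-\theta=t\big[y\otimes(y'-y^0)-2\delta_m\otimes y^0\big].$$
The first term in brackets vanishes as $\xi\to0$. The second moves mass $\|y^0\|_1$ by distance at most $2$. Therefore $\mathrm{EMD}(w,\theta)\le t\,(2\|y^0\|_1+o(1))$, and $\mathrm{Amp}(\mathrm{IBU})\ge A+\frac12$. ∎
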